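# Faint Inputs and the Limiting Distribution of Gradient-based Training Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the limiting distribution of on-line gradient descent with a fixed learning constant survives when the network receives $q$ additional inputs that are Gaussian noise of very small variance $\epsilon$. The setting is the linearized recursion of Mukherjee and Fine for a feedforward network, which is exact for a linear node. The answer depends on the tail index $\kappa$ of the original limiting distribution. If $\kappa<1$, one additional input destroys that distribution, however faint the input is. If $\kappa>1$, the number of inputs that can be tolerated has exact order $\epsilon^{-2(1-1/\kappa)}$, $1/(\epsilon\log(1/\epsilon))$ or $1/\epsilon$, according as $\kappa<2$, $\kappa=2$ or $\kappa>2$. These statements follow from two-sided estimates of the Lyapunov exponent that are uniform in $q$. For a single node the estimates become asymptotic equalities.

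## 1 INTRODUCTION

When a network is trained on noisy data with a fixed learning constant $\mu$, its weights keep fluctuating, but their distribution may converge. Mukherjee and Fine (1995) studied this convergence by linearizing the update into a random affine recursion. To obtain a limit they require a matrix $\mathbb E\mathbf G$, the second moment of the network's gradient, to be positive definite. To describe the limit they assume that it has a mean and a variance.

The two hypotheses look unrelated. We connect them through the following question. *If the network is given some irrelevant and extremely faint inputs, so that $\mathbb E\mathbf G$ stays positive definite but only barely, does it keep its limiting distribution?* Two approaches to stability bear on this.

Mean-square analysis gives explicit conditions for a linear node with any Gaussian input covariance (Feuer, Weinstein, 1985; Valeyre, 2026). These conditions are insensitive to faint inputs. They are, however, only sufficient for a limiting distribution to exist.

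The exact criterion is negativity of a Lyapunov exponent (Bougerol, Picard, 1992), and it can allow much larger learning constants (Nascimento, Sayed, 2000). The limit then typically has a power tail (Gürbüzbalaban, Şimşekli, Zhu, 2021; Damek, Mentemeier, 2024). The formulas for the exponent in these works assume scalar or rotation-invariant inputs, which excludes our question.

The closest mathematics comes from disordered spin chains. Derrida and Hilhorst (1983) predicted a fractional-power singularity in the exponent of nearly diagonal positive $2\times2$ matrices. Genovese, Giacomin and Greenblatt (2017) proved it for tail index below one. For larger indices, Havret (2019) obtained the regular terms and bounds on the singular one. In that model the perturbation can only increase the exponent. Our matrices have entries of both signs and unbounded dimension, and the sign of the exponent is what must be found.

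We shall show that the exponent is the difference of two terms. The new weights decay at a rate of order $\epsilon$. Rare excursions of the old weights make them grow, at a rate of order $(\epsilon\sqrt q)^\kappa$ when $\kappa<2$. For example, a linear node with one standard Gaussian input has a limiting distribution for all $\mu\le2.42$. Throughout $1.06\le\mu\le 2.42$, every sufficiently faint second input destroys it.

For nonlinear networks our results, like the general theorem of Mukherjee and Fine, concern the linearized recursion. The borderline case $\kappa=1$ is left open.

## 2 THE ENLARGED NETWORK AND ITS LINEARIZATION

Let the i.i.d. training data satisfy $Y=\eta(w^0,X)+Z$, where $w^0\in\mathbb R^m$ and $Z$ is independent of $X$, with mean zero and variance $\sigma^2>0$. The loss is $\frac12[Y-\eta(w,X)]^2$. Suppose the first layer has $K$ nodes, and write $\eta(w,x;u)$ for the output when $u\in\mathbb R^K$ is added to their net inputs. With derivatives evaluated at $(w^0,X;0)$, put $g=\nabla_w\eta$, $p=\nabla_u\eta$, $\mathbf G=gg^T$, and

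$$
\begin{aligned}
A&=I-\mu(gg^T-Z\nabla_w\nabla_w\eta), & B&=\mu Zg,\\
\beta&=-\mu(gp^T-Z\nabla_w\nabla_u\eta), & D&=\mu(pp^T-Z\nabla_u\nabla_u\eta).
\end{aligned}
$$

Subscripts denote i.i.d. copies. The linearized recursion for $\tilde W=W-w^0$ is

$$\tilde W_{n+1}=A_{n+1}\tilde W_n+B_{n+1}.\tag{1}$$

Now add inputs $\sqrt\epsilon\,\xi$, where $\xi\sim\mathcal N(0,I_q)$ is independent of $(X,Z)$. They reach the first layer through a trained $K\times q$ matrix $V$, whose optimal value is zero. We call the linearization at $(w^0,0)$ the *enlarged recursion*. In the coordinates $w=\tilde W$, $U=\sqrt\epsilon\,V$, its linear part is

$$T(w,U)=(w',U')=\big(Aw+\beta U\xi,\;\;U+\epsilon(\beta^Tw-DU\xi)\xi^T\big).\tag{2}$$

Define $\bar D=\mathbb ED=\mu\mathbb Epp^T$ and

$$\gamma=\lim_n \tfrac1n\mathbb E\log\|T_n\cdots T_1\|,\qquad \gamma_0=\lim_n\tfrac1n\mathbb E\log\|A_n\cdots A_1\|,\qquad k(s)=\lim_n(\mathbb E\|A_n\cdots A_1\|^s)^{1/n}.$$

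Our standing assumptions involve only the original network and its data.

**(A1)** The noise $Z$ and the derivatives above have all moments. The matrices $\mathbb E\mathbf G$ and $\bar D$ are positive definite, and $g,p\ne0$ a.s.

**(A2)** $\mathbb E\|A^{-1}\|^\tau<\infty$ for some $\tau>0$. If $m=1$, then $\log|A|$ is nonarithmetic. If $m>1$, the closed semigroup of invertible matrices generated by the support of $A$ preserves no finite union of nonzero proper subspaces, and contains a matrix with a simple, strictly dominant eigenvalue.

**(A3)** $\gamma_0<0$, and $k(\kappa)=1$ for some $\kappa>0$.

**Lemma 1** *Under (A1), the enlarged recursion has a unique limiting distribution if $\gamma<0$. Otherwise it has no stationary distribution, and hence no limiting distribution from any initial value. The same holds for (1) and $\gamma_0$.*

*Proof:* Bougerol and Picard (1992) prove this for i.i.d. affine recursions whose coefficients have finite $\log^+$ moments and which preserve no proper affine subspace. We check the last condition.

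In the coordinates $(\tilde W,V)$ the update is $v\mapsto\hat Av+\hat B$, with $\mathbb E\hat A=I-\mu\hat G$, $\mathbb E\hat B=0$ and $\mathbb E\hat B\hat B^T=\mu^2\sigma^2\hat G$. Here $\hat G=\mathrm{diag}(\mathbb E\mathbf G,\ \epsilon\,\mathbb Epp^T\otimes I_q)$ is positive definite. Let $v+\mathcal L$ be invariant, with $v\perp\mathcal L$. Taking expectations gives $\hat Gv\in\mathcal L$, so $v=0$. Then $\hat B\in\mathcal L$ a.s., so $\mathcal L$ is the whole space. The case $q=0$ is (1). ∎

**Lemma 2** *Let $Z$ be Gaussian and $\mathbb E\mathbf G$ positive definite. Suppose that either*

1. *$\eta=w^Tx$ and $X$ is nondegenerate Gaussian; or*
2. *$\eta$ is fully connected with real-analytic activations, $X$ has a bounded density of bounded support, $|g|$ is nonconstant, and $\nabla_w\nabla_w\eta\not\equiv0$.*

*Then (A1)–(A3) hold for every $\mu>0$ at which (1) has a limiting distribution.*

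*Proof:* The vector $x_1p$ is part of $g$, so $\bar D$ is positive definite. The moment conditions are clear, and analyticity gives the rest of (A1).

The determinant of $A$ is a polynomial in $Z$ of degree at most $m$, with constant term $1-\mu|g|^2$. For small $\tau$, the inequality of Carbery and Wright (2001) gives $\mathbb E|\det A|^{-\tau}\le C\,\mathbb E|1-\mu|g|^2|^{-\tau}$. This is finite for small $\tau$, because $1-\mu|g|^2$ is a nonzero Gaussian polynomial in the first case and a nonzero analytic function in the second. So $\|A^{-1}\|$ has a small moment. If $m=1$, then $A$ has no atoms, and (A2) follows.

Let $m>1$. For almost every input, $\mu|g|^2\notin\{0,1,2\}$ and $I-\mu gg^T$ lies in the support of $A$. Suppose a finite union of subspaces is invariant, and let $\mathcal L$ be a member of largest dimension. Some power $I-t\,gg^T$, with $t\neq0$, preserves $\mathcal L$. Thus $g\in\mathcal L$ or $g\perp\mathcal L$. One alternative has positive probability and so holds identically, by analyticity. This contradicts positive definiteness of $\mathbb E\mathbf G$.

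If $\mu|g|^2>2$, then $I-\mu gg^T$ has a strictly dominant simple eigenvalue. If this has probability zero, multiply $m-1$ such matrices with linearly independent $g$'s. The product strictly contracts their span and fixes the orthogonal line. This proves (A2).

Since $\mathbb EA^{\otimes 2n}$ is symmetric, $k(2n)\ge\|\mathbb EA^{\otimes2n}\|\ge\mathbb E(v^TAv)^{2n}$ for unit $v$. Some $v^TAv$ is unbounded, so $k(2n)\to\infty$. Lemma 1 gives $\gamma_0<0$, so $k(s)<1$ for small $s>0$. Log-convexity of $k$ now gives (A3). ∎

We shall use the following form of Kesten's theorem. For $m=1$ see also (Goldie, 1991).

**Lemma 3 (Guivarc'h, Le Page, 2016, Thms. A and C)** *Under (A1)–(A3):*

1. *$k(s)<1$ for $0<s<\kappa$.*
2. *Up to a factor, there is exactly one continuous even function $\psi$, homogeneous of degree $\kappa$ and positive away from $0$, with $\mathbb E\psi(Aw)=\psi(w)$.*
3. *Let $b$ have all moments, and suppose that $w\mapsto Aw+b$ has no almost sure fixed point. Let $W=\sum_{j\ge1}A_1\cdots A_{j-1}b_j$ be the stationary vector. There is a nonzero Radon measure $\Lambda$ on $\mathbb R^m\setminus\{0\}$, homogeneous of degree $-\kappa$, such that $t^\kappa\mathbb Ef(W/t)\to\int f\,d\Lambda$ for bounded, $\Lambda$-a.e. continuous $f$ vanishing near $0$. Moreover, $\int\mathbb P(Ax\in\cdot)\,\Lambda(dx)=\Lambda$.*

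Taking $b=B$ shows that the limit of (1) has a mean exactly when $\kappa>1$, and a variance exactly when $\kappa>2$.

The function $w\mapsto\Lambda\{x:|\langle x,w\rangle|>1\}$ satisfies the equation in part 2, because $A$ is symmetric. Its zero set is a proper invariant subspace, hence $\{0\}$. Consequently

$$t^\kappa\,\mathbb P(|\langle W,w\rangle|>t)\to C_b\,\psi(w),\qquad \psi(w)=\int|\langle x,w\rangle|^\kappa\varrho(dx),\tag{3}$$

where $C_b>0$ and $\varrho$ is a finite measure on the unit sphere. The convergence is locally uniform in $w$, since $t^\kappa\mathbb P(|W|>t)$ is bounded.

## 3 A LOGARITHMIC POTENTIAL

From now on $\kappa\ne1$. Set

$$h=\epsilon\sqrt q\le\tfrac12,\qquad \varphi(h)=\begin{cases}h^\kappa,&\kappa<2,\\ h^2\log(1/h),&\kappa=2,\\ h^2,&\kappa>2.\end{cases}$$

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|M\|_r=(\mathbb E|M|^r)^{1/r}$. The matrix $N$ is $K\times q$ standard Gaussian. Constants $c,C$ do not depend on $\epsilon$, $q$ or the state.

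We need four preliminary estimates.

**(i)** Suppose the entries of $M\not\equiv0$ are polynomials of degree at most two in Gaussian variables. The moment and small-ball inequalities of Carbery and Wright (2001), applied to $|M|^2$, give in every dimension

$$\|M\|_r\le C_r\|M\|_2,\qquad \big\|\log(|M|/\|M\|_2)\big\|_r\le C_r\qquad(r<\infty).\tag{4}$$

**(ii)** If $|U|=1$, $S\succeq0$ and $P=U+S^{1/2}N$, then

$$\big\||P|^{-1}\big\|_r\le \frac{C_r}{1+\sqrt{q\,\mathrm{tr}\,S}}\qquad(0<r<q).\tag{5}$$

To see this, diagonalize $S$. Some row of $U$ has norm at least $K^{-1/2}$. Project that row of $P$ on a subspace of dimension $\lfloor r\rfloor+1$ containing its mean. The projection is constant or has uniformly bounded density near $0$, which gives the bound $C_r$. Also, some row has coordinate variance at least $\mathrm{tr}\,S/K$. Anderson's inequality and $\mathbb E\chi_q^{-r}\le C_rq^{-r/2}$ then give the bound $C_r/\sqrt{q\,\mathrm{tr}\,S}$.

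**(iii)** If $|U|=1$, $\|M\|_6\le Ct$ with $t\le1$, and $\|\log|U+M|\|_2\le C$, then

$$\mathbb E\log|U+M|=\mathbb E\big[\langle U,M\rangle+\tfrac12|M|^2-\langle U,M\rangle^2\big]+O(t^3).\tag{6}$$

This is Taylor's formula on $\{|M|\le\frac12\}$ and the Cauchy–Schwarz inequality elsewhere.

**(iv)** For fixed $D$ and $U$,

$$\|1-\epsilon(U\xi)^TD(U\xi)\|_2\ge c,\tag{7}$$

since this is a quadratic polynomial in at most $K$ standard Gaussians, equal to $1$ at the origin. When $|U|=1$ it is the even part of $\langle U,U'\rangle$. By (4), $\log^-(|U'|/|U|)$ is therefore uniformly bounded in every $L^r$.

Now define

$$r_j(w)=\beta_j^TA_{j-1}\cdots A_1w,\qquad R(w)=\sum_{j\ge1}r_j(w)\xi_j^T,\qquad S(w)=\sum_{j\ge1}r_j(w)r_j(w)^T.$$

These series converge a.s. because $\gamma_0<0$. Given the original data, $R(w)$ has the law of $S(w)^{1/2}N$. The matrix $\epsilon R(w)$ is the total change that an error $w$ would cause in $U$ if there were no feedback. Our potential counts this change in advance:

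$$\Phi(w,U)=\mathbb E\log|U+\epsilon R(w)|,\qquad \Delta(w,U)=\mathbb E\Phi(w',U')-\Phi(w,U).$$

It approximates the corrector used to center the norm of a random matrix product (Benoist, Quint, 2016). Note that $\Delta$ is unchanged when $(w,U)$ is rescaled.

For a nonzero $K\times K$ matrix $\Theta\succeq0$, put $b^\Theta=\beta\Theta^{1/2}\zeta$, with $\zeta\sim\mathcal N(0,I_K)$ independent of the data. By (A1), for nonzero $u$ and $w$,

$$\mathbb E|\beta u|^2\ge\mu^2\mathbb E|g|^2(p^Tu)^2>0,\qquad \mathbb E|\beta^Tw|^2\ge\mu^2\mathbb E|p|^2(g^Tw)^2>0.\tag{8}$$

Hence Lemma 3 applies to $b^\Theta$. Call the stationary vector $W^\Theta$. Given the data, $\langle W^\Theta,w\rangle$ is centered Gaussian with variance $\mathrm{tr}\,\Theta S(w)$. It follows that

$$\mathbb P(\mathrm{tr}\,S(w)>t^2)\le C|w|^\kappa t^{-\kappa},\tag{9}$$

$$\mathbb E\big[1-e^{-h^2\mathrm{tr}\,\Theta S(w)/2}\big]=\mathbb E\big[1-\cos(h\langle W^\Theta,w\rangle)\big].\tag{10}$$

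Limits below are taken along sequences with

$$h\to0,\quad q\to q_*\le\infty,\quad w\to w_*,\quad |U|=1,\quad UU^T\to\Gamma.\tag{11}$$

**Lemma 4** *The potential has the following properties.*

1. *$|\Phi(w,U)-\log(|U|+h|w|)|\le C$.*
2. *If $|U|=1$, then $|\Phi(w,U)|\le C\varphi(h)(1+|w|^2)$.*
3. *Assume (11), with $\kappa<1$ or $q_*=\infty$. If $\kappa\le2$, then $\Phi/\varphi(h)\to a\psi(w_*)$, where $a=a(q_*,\Gamma)>0$. If $\kappa>2$, then $\Phi/\varphi(h)\to\frac12\mathbb E\,\mathrm{tr}\,S(w_*)$.*

*Proof:* By (4), $\Phi=\frac12\mathbb E\log(|U|^2+h^2\mathrm{tr}\,S(w))+O(1)$. For part 1 it therefore suffices to bound $\mathbb E|\log\mathrm{tr}\,S(w)|$ over unit $w$. The positive part is bounded by (9).

By (8) and the Paley–Zygmund inequality, $\mathbb P(|\beta^Tv|\ge c|v|)\ge c$ for all $v$. So the first index $j_0$ with $|r_j(w)|\ge c|A_{j-1}\cdots A_1w|$ has mean at most $1/c$. We have

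$$\tfrac12\log\mathrm{tr}\,S(w)\ge\log c-\sum_{j\le j_0}\log^+\|A_j^{-1}\|,$$

and Wald's identity bounds the negative part.

For $|U|=1$, let $F(S)=\mathbb E\log|U+q^{-1/2}S^{1/2}N|$, so that $\Phi=\mathbb EF(h^2S(w))$. The function $F$ depends on $U$ only through $UU^T$. For $\mathrm{tr}\,S\le1$, (6) gives

$$F(S)=\tfrac12\mathrm{tr}\,S-q^{-1}\mathrm{tr}(UU^TS)+O\big((\mathrm{tr}\,S)^{3/2}\big).\tag{12}$$

Together with (4), this yields $|F(S)|\le C\log(1+\mathrm{tr}\,S)$ for all $S$. Part 2 follows from (9).

For part 3, first let $\kappa<2$. By (9), the measures $h^{-\kappa}\mathbb P(h^2S(w)\in\cdot)$ on the nonzero positive semidefinite matrices are vaguely precompact, and $\log(1+\mathrm{tr}\,S)$ is uniformly integrable for them. By (3) and (10), any limit integrates $1-e^{-\mathrm{tr}\,\Theta S/2}$ to $C_\Theta\psi(w_*)$, where $C_\Theta>0$ depends only on $\Theta$.

These integrals determine the limit. Indeed, subtracting the value at $\Theta$ from that at $\Theta+I$ gives the Laplace transform of the limit weighted by $1-e^{-\mathrm{tr}\,S/2}$. So the measures converge to $\psi(w_*)\Pi$, for one nonzero measure $\Pi$. Rescaling $h$ shows that $\Pi$ is homogeneous of degree $-\kappa/2$.

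Along (11), $F$ converges locally uniformly to a function $F_*$, because (4) makes the logarithms uniformly integrable. The asserted limit therefore holds with $a=\int F_*\,d\Pi$. If $q_*=\infty$, then $F_*=\frac12\log(1+\mathrm{tr}\,S)$, so $a>0$.

Suppose that $q_*<\infty$ and $\kappa<1$. By homogeneity of $\Pi$, it suffices to prove that $\int_0^\infty\mathbb E\log|U+tM|\,t^{-1-\kappa}dt>0$ for every nonzero centered Gaussian matrix $M$. If $\langle U,M\rangle\equiv0$, the integrand is positive. Otherwise use $|U+tM|\ge|1+t\langle U,M\rangle|$, the symmetry of $M$, and

$$\int_0^\infty\log|1-t^2|\,t^{-1-\kappa}dt=\frac\pi\kappa\cot\frac{\pi\kappa}2>0.\tag{13}$$

Finally let $\kappa\ge2$ and $q_*=\infty$. By (12) and the bound on $F$,

$$|F(S)-(1-e^{-\mathrm{tr}\,S/2})|\le C\big(q^{-1}+\min(1,\mathrm{tr}\,S)^{1/2}\big)\log(1+\mathrm{tr}\,S).$$

Thus (9) and (10) give $\Phi=\mathbb E[1-\cos(h\langle W^I,w\rangle)]+o(\varphi(h))$. If $\kappa=2$, the tail (3) makes this $(C_{b^I}\psi(w_*)+o(1))h^2\log(1/h)$. If $\kappa>2$, it is $(\frac12\mathbb E\,\mathrm{tr}\,S(w_*)+o(1))h^2$. ∎

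The next estimate holds uniformly in $w$. This removes any need to know how often the large excursions occur.

**Lemma 5** *Suppose that $\kappa<1$ or $q\ge5$. Then $|\Delta(w,U)|\le C(\varphi(h)+\epsilon)$ for all $w$ and all $U\neq0$.*

*Proof:* Take $|U|=1$, and let $R$ be independent of the variables $(A,\beta,D,\xi)$ in (2). By linearity, $U'+\epsilon R(w')=P+Q$, where

$$P=U+\epsilon\big(\beta^Tw\,\xi^T+R(Aw)\big),\qquad Q=\epsilon\big(R(\beta U\xi)-DU\xi\xi^T\big).$$

The matrix $P$ has the law of $U+\epsilon R(w)$, and $Q$ does not involve $w$. Hence $\Delta=\mathbb EL$, where $L=\log(|P+Q|/|P|)$.

With superscripts denoting columns, put

$$Q_i=\epsilon\big(R(\beta^{(i)})-D^{(i)}\xi^T\big),\qquad \rho=|D|+\sum_{i=1}^K\big(\mathrm{tr}\,S(\beta^{(i)})\big)^{1/2}.$$

Then $Q=\sum_i(U\xi)_iQ_i$, and $\mathbb P(\rho>t)\le Ct^{-\kappa}$ by (9).

Until the last step, condition on all the original data, so that only Gaussian randomness remains. By (4), $\|Q_i\|_r$ and $\|Q\|_r$ are at most $C_rh\rho$. Since $P-U$ is odd and $U+Q$ is even in the Gaussian variables,

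$$\|P+Q\|_2^2=\|P-U\|_2^2+\|U+Q\|_2^2.$$

The conditional mean of $\langle U,U+Q\rangle$ given $\xi$ is the polynomial in (7). It follows that $c\le\|P+Q\|_2/\|P\|_2\le1+Ch\rho$. Now (4) gives

$$\|L\|_r\le C_r(1+\log^+h\rho).\tag{14}$$

Suppose that $h\rho\le1$, and let $\theta=|Q|/|P|$. For each fixed $s<q$, (5) and Hölder's inequality give $\mathbb E\theta^s\le C_s(h\rho)^s$. Using this with a slightly larger exponent, and (14) with large $r$, we also get

$$\mathbb E[|L|;\ \theta>\tfrac12]\le C_s(h\rho)^s.$$

If $\kappa<1$, fix $s\in(\kappa,1)$. Since $|L|\le2\theta$ on $\{\theta\le\frac12\}$,

$$|\mathbb EL|\le C(h\rho)^s.\tag{15}$$

If $\kappa>1$ and $q\ge5$, take $s=2$. Taylor's formula gives

$$\mathbb EL=\sum_i\mathbb E\Big[(U\xi)_i\frac{\langle P,Q_i\rangle}{|P|^2}\Big]+O\big((h\rho)^2\big).$$

Integrate by parts in $\xi$ along the $i$th row of $U$. This is justified by first replacing $|P|^2$ with $|P|^2+\delta$ and then letting $\delta\to0$. The derivative of $P$ has norm at most $d=\epsilon|\beta^Tw|$, and that of $Q_i$ has norm at most $\epsilon\rho$. The column covariance of $P$ has trace at least $d^2$. By (5) with $r=4$, the modulus of the $i$th term is at most

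$$\mathbb E\big[d\,|Q_i||P|^{-2}+\epsilon\rho|P|^{-1}\big]\le \frac{C\,d\,h\rho}{(1+d\sqrt q)^2}+C\epsilon\rho\le C\epsilon\rho.$$

Therefore

$$|\mathbb EL|\le C\big(\epsilon\rho+(h\rho)^2\big).\tag{16}$$

Finally, average over the data, using (14) on $\{h\rho>1\}$ and (15) or (16) elsewhere. The tail bound on $\rho$ gives the result. ∎

**Lemma 6** *Along (11), $\Delta+\epsilon\,\mathrm{tr}(\bar DUU^T)=O(\varphi(h))$. If $\kappa<1$ or $q_*=\infty$, its ratio to $\varphi(h)$ has a limit $H(w_*,\Gamma)$, and*

$$0<\bar H(\Gamma):=\mathbb EH(W^\Gamma,\Gamma)<\infty.$$

*Proof:* Write

$$\Delta=\mathbb E\log|U'|+\mathbb E\Phi(w'/|U'|,\,U'/|U'|)-\Phi(w,U).\tag{17}$$

Put $M=U'-U$. Then $\|M\|_r=O(h)$ for every $r$, and $\mathbb E\langle U,M\rangle^2=O(\epsilon^2)$. By (6) and (7),

$$\mathbb E\log|U'|=-\epsilon\,\mathrm{tr}(\bar DUU^T)+\tfrac12\mathbb E|M|^2+O(\epsilon^2+h^3).$$

The integrand of the middle term in (17) is bounded in $L^2$, by Lemma 4(1) and (iv). So $\{|M|>\frac12\}$ contributes $O(h^3)$ to that term. Elsewhere, Lemma 4(2) bounds the integrand by $C\varphi(h)(1+|w'|^2)$. This proves the first assertion. It also lets us apply Lemma 4(3) under the expectation, since $(w',U'U'^T)$ tends in law to $(Aw_*+b^\Gamma,\Gamma)$.

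If $\kappa>2$ and $q_*=\infty$, then $h^{-2}\mathbb E|M|^2\to\mathbb E|\beta^Tw_*|^2+\mathbb E\,\mathrm{tr}(D\Gamma D)$. The quadratic form $\bar s(w)=\mathbb E\,\mathrm{tr}\,S(w)$ satisfies $\bar s(w)=\mathbb E|\beta^Tw|^2+\mathbb E\bar s(Aw)$. The terms containing $w_*$ therefore cancel, leaving

$$H=\tfrac12\mathbb E\big[\bar s(b^\Gamma)+\mathrm{tr}(D\Gamma D)\big]>0.\tag{18}$$

If $\kappa\le2$, then $\mathbb E|M|^2=o(\varphi(h))$. Using $\psi(w)=\mathbb E\psi(Aw)$, we obtain

$$H(w,\Gamma)=a\,\mathbb E\big[\psi(Aw+b^\Gamma)-\psi(Aw)\big].\tag{19}$$

The average of (19) is a constant of the type found by Goldie (1991); see also (Damek, Mentemeier, 2024). We check that it is finite and positive.

By (3), $|\psi(x+b)-\psi(x)|$ is at most $C|b|^\kappa$ when $\kappa<1$, and at most $C(|b|^\kappa+|b||x|^{\kappa-1})$ when $\kappa>1$. These bounds are integrable at $x=AW^\Gamma$, $b=b^\Gamma$. Truncate $\psi$ at $t^\kappa$. Dominated convergence and stationarity give

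$$\bar H/a=\lim_{t\to\infty}t^\kappa\,\mathbb Ef(W^\Gamma/t),\qquad f(x)=\psi(x)\wedge1-\mathbb E[\psi(Ax)\wedge1].$$

The function $f$ is continuous, and it is nonnegative by Jensen's inequality. So $\bar H/a\ge\int f\,d\Lambda$.

Suppose this integral were zero. At each $x\in\mathrm{supp}\,\Lambda$ with $\psi(x)=1$ we would have $\psi(Ax)\ge1$ a.s., and hence $\psi(Ax)=1$ a.s. The support is a cone preserved by $A$. Thus $\psi(A_n\cdots A_1x)=1$ for all $n$, contradicting $\gamma_0<0$. ∎

## 4 EXISTENCE AND LOSS OF THE LIMITING DISTRIBUTION

Lemmas 5 and 6 reduce the estimation of $\gamma$ to a weak convergence argument on projective space, in the manner of Furstenberg and Kifer (1983).

**Theorem 1** *Assume (A1)–(A3) with $\kappa\ne1$. If $\kappa>1$, let $q\ge5$. There are positive constants $c,C,h_0$ such that, whenever $h=\epsilon\sqrt q\le h_0$,*

$$c\,\varphi(h)-C\epsilon\;\le\;\gamma\;\le\;C\varphi(h)-c\,\epsilon.\tag{20}$$

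*If $K=1$, then as $h\to0$ and $q\to q_*$,*

$$\gamma=(\bar H+o(1))\,\varphi(h)-(\bar D+o(1))\,\epsilon.\tag{21}$$

*Here $\bar H=\bar H(1)>0$, and for $\kappa>1$ its value at $q_*=\infty$ is used.*

*Proof:* Start $v_j=(w_j,U_j)=T_j\cdots T_1v_0$ from a standard Gaussian vector. By (iv), $U_j\ne0$ a.s. and $\log|v_j|$ is integrable. By (4) and Lemma 4(1), both $n^{-1}\mathbb E\log|v_n|$ and $n^{-1}\mathbb E\Phi(v_n)$ tend to $\gamma$. With $\ell(v)=\mathbb E\log(|Tv|/|v|)$, this says

$$\gamma=\lim_n\frac1n\sum_{j<n}\mathbb E\Delta(v_j)=\lim_n\frac1n\sum_{j<n}\mathbb E\ell(v_j).\tag{22}$$

In particular, Lemma 5 gives

$$|\gamma|\le C(\varphi(h)+\epsilon).\tag{23}$$

By rotation invariance of $\xi$, the pairs $(w_j/|v_j|,\,U_jU_j^T/|v_j|^2)$ form a Markov chain, and $\Delta$ and $\ell$ are functions of its state. The chain lives in the compact set

$$\mathcal X=\{(w,\Gamma):\Gamma\succeq0,\ |w|^2+\mathrm{tr}\,\Gamma=1\},$$

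which does not depend on $q$.

Take any sequence of pairs $(\epsilon,q)$ with $h\to0$. For each pair, choose $n\ge1/h$ so large that both averages in (22) are within $\epsilon h$ of $\gamma$. Form the mean occupation measure of the first $n$ states. Along a subsequence, these measures converge weakly to some $\nu$, while $q\to q_*$ and $\varphi(h)/(\varphi(h)+\epsilon)\to\lambda\in[0,1]$.

For converging unit states, the law of $(w',U'U'^T)$ converges to that of

$$(Aw+\beta\Gamma^{1/2}\zeta,\ \Gamma).\tag{24}$$

This pair is a.s. nonzero, since $A$ is invertible. The occupation measures are invariant up to $2/n$ in total variation. Hence $\nu$ is invariant for (24) followed by normalization.

We claim that $\nu\{\Gamma=0\}=0$. Let $\ell_0$ be the analogue of $\ell$ for (24). The variables $\log^+(|Tv|/|v|)$ are uniformly integrable, so Fatou's lemma and (23) give $\int\ell_0\,d\nu\ge\lim\gamma=0$. Let $(\hat w_j,\Gamma)$ denote the unnormalized iterates of (24). Invariance yields

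$$0\le j\int\ell_0\,d\nu=\int\tfrac12\mathbb E\log(|\hat w_j|^2+\mathrm{tr}\,\Gamma)\,d\nu .$$

The integrand is bounded above uniformly in $j$, because $k(s)<1$ for small $s$. On $\{\Gamma=0\}$ it is at most $\mathbb E\log\|A_j\cdots A_1\|$, which tends to $-\infty$. This proves the claim.

We may therefore normalize by $\mathrm{tr}\,\Gamma=1$ instead. The recursion (24) fixes $\Gamma$, and $\hat w_j$ tends in law to $W^\Gamma$. So under $\nu$ the conditional law of $w$ given $\Gamma$ is that of $W^\Gamma$.

The functions $\Delta/(\varphi(h)+\epsilon)$ are uniformly bounded by Lemma 5, and they converge along converging states by Lemma 6. Therefore

$$\frac{\gamma}{\varphi(h)+\epsilon}\longrightarrow\int\big[\lambda\bar H(\Gamma)-(1-\lambda)\,\mathrm{tr}(\bar D\Gamma)\big]\,d\nu.\tag{25}$$

If $\kappa>1$ and $q_*<\infty$, then $\lambda=0$ and the first term is absent. For $K=1$ we have $\Gamma=1$, and (21) follows.

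If the lower bound in (20) failed, there would be a sequence, indexed by $i$, with $h\to0$ and $\gamma<\varphi(h)/i-i\epsilon$. By (23), $\lambda=1$. The limit in (25) would be at most zero, whereas $\bar H>0$.

If the upper bound failed, there would be a sequence with $h\to0$ and $\gamma>i\varphi(h)-\epsilon/i$. Then $\lambda=0$ and the limit would be at least zero, whereas $\bar D$ is positive definite. ∎

The values $q\le4$, omitted above for $\kappa>1$, are covered by a moment argument.

**Lemma 7** *If $\kappa>1$ and $q$ is fixed, then $\gamma<0$ for all sufficiently small $\epsilon$.*

*Proof:* Choose $1<s<\min(\kappa,2)$ and $k(s)<r<1$. Define a norm by

$$\|w\|_*^s=\sum_{n\ge0}r^{-n}\,\mathbb E|A_n\cdots A_1w|^s.$$

Then $\mathbb E\|Aw\|_*^s\le r\|w\|_*^s$. Hence, for some $r_1<1$,

$$\mathbb E\|w'\|_*^s\le r_1\|w\|_*^s+C|U|^s.$$

We have $\mathbb EU'=(I-\epsilon\bar D)U$. Apply the inequality $|x+z|^s\le|x|^s+s|x|^{s-2}\langle x,z\rangle+2|z|^s$ with $x=\mathbb EU'$ and $z=U'-x$. This gives

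$$\mathbb E|U'|^s\le(1-c\epsilon)|U|^s+C_1\epsilon^s(\|w\|_*^s+|U|^s).$$

For small $\epsilon$, the function $|U|^s+2C_1(1-r_1)^{-1}\epsilon^s\|w\|_*^s$ therefore contracts in expectation by a factor less than one. So $\gamma<0$. ∎

We can now answer the question of Section 1. For $\kappa>1$, put

$$q_c(\epsilon)=\begin{cases}\epsilon^{-2(1-1/\kappa)},&1<\kappa<2,\\ 1/(\epsilon\log(1/\epsilon)),&\kappa=2,\\ 1/\epsilon,&\kappa>2.\end{cases}$$

**Theorem 2** *Assume (A1)–(A3). Add $q\ge1$ independent Gaussian inputs of variance $\epsilon>0$, with $\epsilon\sqrt q\le h_0$.*

1. *If $\kappa<1$, then for all sufficiently small $\epsilon$ the enlarged recursion has no limiting distribution.*
2. *If $\kappa>1$, there are constants $0<t_1<t_2<\infty$ such that, for all sufficiently small $\epsilon$, it has a unique limiting distribution when $q\le t_1q_c(\epsilon)$, and none when $q\ge t_2q_c(\epsilon)$.*
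3. *If $\kappa>1$ and $K=1$, there is a constant $t_*>0$ such that part 2 holds for all $t_1<t_*<t_2$.*

*Proof:* By Lemma 1, only the sign of $\gamma$ matters. If $\kappa<1$, then $\varphi(h)/\epsilon\ge\epsilon^{\kappa-1}\to\infty$, so (20) gives $\gamma>0$.

If $\kappa>1$ and $q=tq_c(\epsilon)$, then $\varphi(h)/\epsilon$ tends to $t^{\kappa/2}$, $t/2$ or $t$ in the three cases. Since $\varphi$ is increasing, part 2 follows from (20), with Lemma 7 for $q\le4$. For part 3, apply (21) in the range left undecided by part 2. The constant $t_*$ is the value of $t$ at which $\varphi(h)/\epsilon$ tends to $\bar D/\bar H$. ∎

## 5 RECONCILING THE LYAPUNOV AND MOMENT CRITERIA

In the one-dimensional case $m=K=1$ the constants can be identified. Take $\psi(w)=|w|^\kappa$, and put

$$C_0=\lim_{t\to\infty}t^\kappa\mathbb P(|W^1|>t),\qquad m_\kappa=\mathbb E|A|^\kappa\log|A|.$$

For $\kappa<2$, Goldie's (1991) formula states that the stationary average of the expectation in (19) is $\kappa m_\kappa C_0$. Also $\Pi\{S>t^2\}=C_0t^{-\kappa}/\mathbb E|\zeta|^\kappa$. Evaluating $a=\int F_*\,d\Pi$, with the help of (13) in the first case, gives

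$$\bar H=\frac{\pi\kappa}{2}\cot\Big(\frac{\pi\kappa}2\Big)m_\kappa C_0^2\quad(q=1,\ \kappa<1),\qquad\quad \bar H=\frac{\pi\kappa\,m_\kappa C_0^2}{2\sin(\pi\kappa/2)\,\mathbb E|\zeta|^\kappa}\quad(q\to\infty,\ \kappa<2).$$

For a linear node with Gaussian noise, $W^1$ has the limiting law of $\tilde W/\sigma$. The growth caused by faint inputs is then proportional to the *square* of the tail constant of the original limiting distribution.

Take in particular $\eta=wx$ and $X\sim\mathcal N(0,1)$, so that no linearization is involved. Here $k(s)=\mathbb E|1-\mu X^2|^s$. The equation $k(2)=1$ has the root $\mu=2/3$. Numerically, $k(1)=1$ at $\mu_1\approx1.052$ and $\gamma_0=0$ at $\mu_0\approx2.421$. Theorem 2 gives the following.

| Learning constant | Original limit | Faint inputs tolerated as $\epsilon\to0$ |
|---|---|---|
| $0<\mu<2/3$ | finite variance | $\sim\dfrac{2-3\mu}{\mu(1-\mu)\,\epsilon}$ |
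| $\mu=2/3$ | $\kappa=2$ | $\sim t_*/(\epsilon\log(1/\epsilon))$ |
| $2/3<\mu<\mu_1$ | finite mean, infinite variance | $\sim t_*\,\epsilon^{-2(1-1/\kappa)}$ |
| $\mu_1<\mu<\mu_0$ | no mean | none |

The first row uses $\bar D=\mu$ and, from (18), $\bar H=\mu^2(1-\mu)/(2-3\mu)$. It agrees with the classical mean-square condition $\sum_i\mu\lambda_i/(1-\mu\lambda_i)<2$ on the input variances $\lambda_i$ (Feuer, Weinstein, 1985). In the other rows that condition fails before any input is added.

Apart from the undecided case $\kappa=1$, the two moment hypotheses of Mukherjee and Fine therefore have the following meaning.

1. The limiting distribution has a mean exactly when it survives the addition of one sufficiently faint Gaussian input.

2. It has a variance exactly when it survives the addition of any number of i.i.d. Gaussian inputs of sufficiently small total power $q\epsilon$.
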